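# Residual methods for nonlinear equations in Banach spaces: convergence and exact complexity exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber's theorem on methods of the steepest-descent type is extended from $C^2$ operators in Hilbert space to Lipschitz operators in Banach space, and is supplied with iterations that use only values of the operator. Let $\kappa$ be the ratio of the Lipschitz constant to the guaranteed decay rate of the residual. In a space of type $p$, a randomized iteration halves the residual in an expected $O(\kappa^{(3p-1)/(2p-1)})$ evaluations. For this Lipschitz class, in every infinite-dimensional Banach space $X$, the optimal exponent of $\kappa$ is $2$ for deterministic methods and $(3p_X-1)/(2p_X-1)$ for randomized ones, where $p_X$ is the supremum of the types of $X$.

---

Let $S$ be the closed ball of radius $\rho$ about a point $x^0$ of a real Banach space $X$. We study the equation

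$$F(x)=0,\qquad F:S\to X,\qquad R:=\|F(x^0)\|>0. \tag{1}$$

Methods that move along the residual $F(x)$ go back to Kantorovich [2]. Alber [1, Theorem 2] showed that they do not require $F'$ to be definite. If $X$ is a Hilbert space, $F\in C^2$,

$$|(\operatorname{grad}\|F(x)\|^2,F(x))|^m\ge c\|F(x)\|^2\quad\text{on } S,\qquad m>2/3, \tag{2}$$

and $R$ is small enough, then a trajectory tangent to $F$ leads to a solution. His discrete versions [1, Theorems 6 and 8] require $m=1$ and a bound on the second derivative of $\|F\|^2$.

Later work includes Banach-space versions under a modulus of continuity for $F'$ [3] and derivative-free line searches along $\pm F$ [4, 5]. In terms of the condition number $\kappa$ defined below, the estimates of [1, 3] guarantee at best that the residual is halved in about $\kappa^2$ steps.

Here we drop differentiability and the inner product, and obtain discrete methods for the whole range $2/3<m\le1$. We lower the exponent $2$ by randomization, to $5/3$ in Hilbert space. The main result, Theorem 3, shows that the exponents obtained are optimal in every infinite-dimensional Banach space, even for methods that see the whole germ of $F$ at each point they query.

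Several tools are borrowed. The randomized Runge–Kutta step is known [6, 7], as is the role of type in randomized integration of differential equations [8]. A similar step is applied in [9] to equations with monotonicity-type assumptions. Resisting oracles and chains of hidden coordinates come from [10, 11]; for minimization under Łojasiewicz inequalities see [12, 13]. Lower bounds for integration do not apply to (1), because a solver need not follow any trajectory. Sections 4–7 overcome this difficulty.

**1.** Let $\Omega=\{x\in\operatorname{int}S:0<\|F(x)\|\le R\}$. In place of (2) we assume that there are continuous functions $\sigma:\Omega\to\{\pm1\}$ and $\nu:(0,R]\to(0,\infty)$ such that

$$\limsup_{h\downarrow0}\frac{\|F(x-h\sigma(x)F(x))\|-\|F(x)\|}{h}\le-\nu(\|F(x)\|)\,\|F(x)\|,\qquad x\in\Omega, \tag{3}$$

$$\Phi(R)\le\gamma\rho,\qquad\text{where }\ \Phi(r)=\int_0^r\frac{ds}{\nu(s)},\quad 0<\gamma<1. \tag{4}$$

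**Theorem 1.** *Let $F$ be locally Lipschitz and satisfy (3), (4). Let $x\in\Omega$ and $\|x-x^0\|+\Phi(\|F(x)\|)<\rho$; for example, $x=x^0$. Then the solution of $\dot x=-\sigma F(x)$ starting at $x$ stays in $\Omega$ for all $t\ge0$ and converges to a solution of (1). The sign $\sigma$ is constant along it, and $r(t)=\|F(x(t))\|$ satisfies*

$$\dot r\le-\nu(r)r\ \ \text{a.e.},\qquad \|x(t')-x(t)\|\le\Phi(r(t))-\Phi(r(t'))\quad(t\le t'). \tag{5}$$

**Proof.** We use the length argument of Łojasiewicz and Kurdyka [14]. Solve the equation with the sign frozen at its initial value. By (3), the solution stays in $\Omega$ for a short time. While it stays there, $\sigma$ is constant by continuity.

Since $F$ is locally Lipschitz, the left side of (3) is the upper right derivative of $r$. This gives the first inequality in (5). The second follows from $\|\dot x\|=r\le-\frac{d}{dt}\Phi(r)$.

Hence, at the end of its maximal interval in $\Omega$, the trajectory has a limit in $\operatorname{int}S$. If the interval were finite, this limit could not be a zero of $F$, by uniqueness, and the trajectory could be continued in $\Omega$. So the interval is infinite, and (5) forces $r\to0$. ∎

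**Remark 1.** Under (2), condition (3) holds with $\sigma=\operatorname{sign}(F'F,F)$ and $\nu(r)=\frac12c^{1/m}r^{2/m-2}$. Then (4) is exactly the smallness condition of [1, Theorem 2]. That theorem follows on reparametrizing time so that $r=Re^{-t}$. The case $m>1$ cannot occur, since near the limit point $\nu(r)$ is bounded by a Lipschitz constant of $F$.

**2.** The space $X$ has *type* $p\in[1,2]$ with constant $C_p$ if $\mathbf E\|\sum\pm x_j\|\le C_p(\sum\|x_j\|^p)^{1/p}$ for all finite families, with independent random signs. Every space has type $1$, and Hilbert space has type $2$. Put

$$\lambda(p)=\frac{3p-1}{2p-1},\qquad\text{so that }\lambda(1)=2,\quad\lambda(2)=\tfrac53 .$$

Let $F$ be $L$-Lipschitz and $\nu$ nondecreasing. Then $\nu\le L$, by (3) at $x^0$. Composing $F$ with the radial retraction onto $S$ and doubling $L$, we may assume that $F$ is defined on $X$.

Given $x^k$ with $r=r_k=\|F(x^k)\|>0$, put

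$$\theta=\frac{1-\gamma}{16},\qquad q=q_k=\frac{\nu(r/2)}L,\qquad n=\Big\lceil\Big(\frac{2C_p}{\theta q}\Big)^{p/(2p-1)}\Big\rceil,\qquad h=\frac1{2Ln}.$$

For each of the two fields $V=\pm F$ compute

$$y_0=x^k,\qquad y_{j+1}=y_j+hV\big(y_j+\tau_jhV(y_j)\big),\quad 0\le j<n, \tag{6}$$

where the $\tau_j$ are independent and uniform on $[0,1]$. Accept $y=y_n$ as $x^{k+1}$ if

$$\|F(y)\|\le(1-q/4)r,\qquad \|y-x^k\|+\Phi(\|F(y)\|)\le\Phi(r)+2\theta r/L. \tag{7}$$

If neither candidate is accepted, repeat the trial. Stop if an exact solution is reached.

**Theorem 2.** *Let $X$ have type $p$. Let $F$ be $L$-Lipschitz and satisfy (3), (4) with $\nu$ nondecreasing. Almost surely the points $x^k$ are defined, lie in $S$, and converge to a solution $\xi$, with $\|x^k-\xi\|\le2\Phi(r_k)$. The expected number of evaluations needed to reach $r_k\le\varepsilon<R$ is at most*

$$C(\gamma,C_p)\int_{\varepsilon/3}^R\Big(\frac L{\nu(s)}\Big)^{\lambda(p)}\frac{ds}s. \tag{8}$$

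*For $p=1$ one may take all $\tau_j=0$, and the process is then deterministic.*

**Proof.** Suppose that $x^k$ is an admissible starting point in Theorem 1. Let $x(t)$ be its trajectory and $V=-\sigma(x^k)F$. The function $V(x(t))$ is $Lr$-Lipschitz. Therefore the vectors

$$\zeta_j=hV(x(jh+\tau_jh))-\int_{jh}^{(j+1)h}V(x(t))\,dt$$

have norm at most $Lrh^2/2$. They are independent and have mean zero. The errors $\epsilon_j=y_j-x(jh)$ satisfy

$$\|\epsilon_{j+1}-\epsilon_j-\zeta_j\|\le\tfrac32hL\|\epsilon_j\|+\tfrac12L^2rh^3 .$$

By symmetrization, every partial sum of the $\zeta_j$ has expected norm at most $C_pn^{1/p}Lrh^2$. The discrete Gronwall inequality gives

$$\mathbf E\|\epsilon_n\|\le e^{3/4}\Big(\frac1{16n^2}+\frac{C_p}4n^{1/p-2}\Big)\frac rL\le\frac{\theta qr}{2L}.$$

Thus $\|\epsilon_n\|\le\theta qr/L$ with probability at least $1/2$. For $p=1$ the triangle inequality gives this for every choice of the $\tau_j$.

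On $[0,1/(2L)]$ we have $r(t)\ge re^{-Lt}\ge r/2$. Hence $\bar r=r(1/(2L))\le e^{-q/2}r\le(1-q/3)r$. On the event above, $\|F(y_n)\|\le\bar r+\theta qr$, and so $\Phi(\|F(y_n)\|)\le\Phi(\bar r)+\theta r/L$. Together with (5), this yields (7).

For the accepted steps,

$$\sum_{j\ge k}\frac{r_j}L\le4\sum_{j\ge k}\frac{r_j-r_{j+1}}{\nu(r_j/2)}\le8\Phi(r_k).$$

Summing (7), we get $\|x^k-x^0\|+\Phi(r_k)\le(2-\gamma)\gamma\rho<\rho$. So every iterate is again admissible. The same sums show that $r_k\to0$, that $x^k$ converges, and that $\|x^k-\xi\|\le2\Phi(r_k)$.

Given $x^k$, the next step costs at most $Cq_k^{1-\lambda(p)}$ evaluations in expectation, and

$$q_k^{1-\lambda(p)}\le4\int_{(1-q_k/4)r_k}^{r_k}\Big(\frac L{\nu(s/2)}\Big)^{\lambda(p)}\frac{ds}s .$$

For $r_k>\varepsilon$ these intervals do not overlap and lie in $[3\varepsilon/4,R]$. This proves (8). ∎

For constant $\nu$, which corresponds to $m=1$, put $\kappa=L/\nu$. Then (8) is $C\kappa^{\lambda(p)}\ln(3R/\varepsilon)$.

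**3.** We turn to optimality. Let $p_X$ be the supremum of the types of $X$.

**Definition 1.** A *deterministic method* chooses points of $S$ one after another, by an arbitrary rule depending on the earlier answers. The answer at a point is the germ of $F$ there, and so includes any derivatives that exist. A *randomized method* is a randomly chosen deterministic method. A method *reaches* $\varepsilon$ if it queries a point where $\|F\|\le\varepsilon$.

**Theorem 3.** *Let $X$ be infinite-dimensional and $\eta>0$. Let $L,\nu,R,\rho$ be positive numbers with $\kappa=L/\nu\ge\kappa_0(X,\eta)$. Consider the $L$-Lipschitz operators with $\|F(x^0)\|=R$ that satisfy (3) with $\sigma=1$ and the constant $\nu$.*

*(a) Every randomized method making at most $\kappa^{\lambda(p_X)-\eta}$ queries fails to reach $R/2$, with probability at least $1/2$, on one of these operators.*

*(b) Every deterministic method making at most $\kappa^{2-\eta}$ queries fails to reach $R/2$ on one of these operators.*

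Since $\rho$ is arbitrary, we may take it so large that (4) holds. Theorems 2 and 3 then give the same exponents. The randomized exponent is $5/3$ in Hilbert space and in $L_p[0,1]$ for $2\le p<\infty$. It is $\lambda(p)$ in $L_p[0,1]$ for $1\le p\le2$, and it is $2$ in $C[0,1]$ and $\ell_\infty$. Randomization lowers the exponent exactly when $p_X>1$.

**Corollary.** *Let $X$ be infinite-dimensional. Fix $2/3<m<1$ and $c,L,\rho,\gamma$, and take $\nu$ as in Remark 1. Over all $L$-Lipschitz operators satisfying (3), (4), the least worst-case number of queries needed to reach $\varepsilon\to0$ is $\varepsilon^{-2(2/m-2)+o(1)}$ for deterministic methods. For randomized methods the least worst-case expected number is $\varepsilon^{-\lambda(p_X)(2/m-2)+o(1)}$.*

**Proof.** The upper bounds follow from (8). For the lower bounds apply Theorem 3 with $R=2\varepsilon$ and the constant $\nu(2\varepsilon)$, which dominates $\nu$ on $(0,R]$. Condition (4) holds for small $\varepsilon$. ∎

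In proving Theorem 3 we take $x^0=0$. Replacing $F$ by $c_1F(c_2\,\cdot)$ multiplies both $L$ and $\nu$ by $c_1c_2$. So only their ratio has to be controlled, provided that the ball is arbitrary.

**4.** Both lower bounds use one construction. The residual can be halved only by making progress in each of many "cells", and a query gives information about only a few of them. Write $\partial_ys(x)=\liminf_{h\downarrow0}(s(x+hy)-s(x))/h$.

Let $0<5\mu\le\ell\le1$ and $B\ge1$. Put

$$\delta=\mu\big(6+\ln(1+\ell/\mu)\big),\qquad K=\lfloor1/(4\delta)\rfloor,$$

and assume $\delta\le1/24$. Fix $u\in X$ and $t\in X^*$ with $t(u)=1$.

**Definition 2.** A *cell* is a triple $(a,w,s)$ consisting of a vector $a\in X$, a curve $w:\mathbb R\to X$ and a function $s:X\to\mathbb R$. Cells $(a_k,w_k,s_k)$, $1\le k\le K$, form an *admissible system* if the following hold.

(i) The norms of $u,t,a_k$ and the Lipschitz constants of $w_k,s_k$ are at most $B$. Moreover $\|w_k\|\le B\ell$, and $\|\sum\alpha_ka_k\|\le B$ whenever all $\alpha_k\in[0,\ell]$.

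(ii) The functions $t$ and $s_j$, $j\ne k$, are invariant under translation by multiples of $a_k$ and of the values of $w_k$. Also $|s_k(0)|\le5\mu$.

(iii) Let $b\in[0,1]$, $\alpha\ge0$ and $y=u+bw_k(t(x))+\alpha a_k$. If $|s_k(x)|\ge5\mu$, or if $(b,\alpha)=(1,0)$, then

$$\partial_ys_k(x)\ge\alpha+(2b-\tfrac32)\mu .$$

Define

$$A(s)=\min\{(|s|-5\mu)_+,\ell\},\qquad G(s)=\frac{\delta s}\ell+\int_0^s\frac{\mu\,\mathbf 1_{|\xi|\le2\ell}}{\mu+A(\xi)}\,d\xi .$$

Then $|G(s)-\delta s/\ell|\le\delta$. The one-sided derivatives of $G$ lie between $\max\{\delta/\ell,\ \mu/(\mu+A)\}$ and $3$.

Let $\beta$ equal $1$ on $[-8,8]$, vanish outside $[-9,9]$, and be linear in between. To an admissible system we associate

$$Q=\min_k(k+s_k/\ell),\qquad f=1-\min_k\big(k\delta+G(s_k)\big),$$

$$b_k=\beta(Q-k),\qquad h_k=\max\{1,|Q-k|/8\},\qquad\alpha_k=A(s_k/h_k),$$

$$v=u+\sum_k\big(b_kw_k(t)+\alpha_ka_k\big),\qquad F=-\min\{f_+,2\}\,\frac v{\|v\|}. \tag{9}$$

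**Lemma 1.** *The operator (9) is $L$-Lipschitz and satisfies (3), on any ball about $0$, with $\sigma=1$ and a constant $\nu$. Here $L$ and $\nu$ depend only on $B$ and $\mu$, and*

$$L/\nu\le CB^4\mu^{-1}\ln(1/\mu).$$

*Let $\mathcal C$ be a nonempty set of cells with $|s_k|\le5\mu$ near a point $x$. Let $\hat Q$ be the value of $Q(x)$ computed with these $s_k$ replaced by $0$. Call $k\in\mathcal C$ **exposed** if $|k-\hat Q|\le11$; at most 23 cells are exposed. Then $\|F(x)\|>\|F(0)\|/2$. Moreover, $F$ is unchanged near $x$ if we delete the unexposed cells of $\mathcal C$ and all terms $\alpha_ka_k$ with $k\in\mathcal C$.*

**Proof.** Let $k$ attain the minimum defining $f$. Since $|G(s)-\delta s/\ell|\le\delta$,

$$|s_k/\ell-(Q-k)|\le2. \tag{10}$$

If $|Q-k|\le8$, then $b_k=1$ and $\alpha_k=A(s_k)$, so (ii) and (iii) give $\partial_vs_k\ge A(s_k)+\mu/2$. Otherwise (10) gives $|s_k|/h_k\ge6\ell$. Then $\alpha_k=\ell$ and $\partial_vs_k\ge\ell-\frac32\mu\ge\ell/2$. In both cases $\partial_v(G\circ s_k)\ge\mu/2$. Hence $\partial_v(-f)\ge\mu/2$ everywhere.

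By (i) and $t(v)=1$, we have $1/B\le\|v\|\le CB$. So the inequality in (3) holds with $\nu=\mu/(CB)$ wherever $0<f<2$.

The function $Q$ is $B/\ell$-Lipschitz, and locally at most 19 of the $b_k$ are nonzero. Thus $\sum b_kw_k(t)$ is $CB^2$-Lipschitz. Since $A$ is constant for $|s|\ge2\ell$, the local Lipschitz constant of $\alpha_k$ is at most $2B/h_k$. Also $\sum1/h_k\le C\ln(2K)$. Therefore $v$ is $CB^2\ln(1/\mu)$-Lipschitz, and we may take $L=CB^3\ln(1/\mu)$.

If some $|s_k(x)|\le5\mu$, then $f(x)\ge1-(K+2)\delta\ge2/3$. On the other hand, $2/3\le f(0)\le1+\delta<4/3$. This proves $\|F(x)\|>\|F(0)\|/2$ and shows that $\Omega\subset\{0<f<2\}$.

Finally, $\alpha_k=0$ near $x$ for $k\in\mathcal C$, and $|Q(x)-\hat Q|\le1$. An unexposed $k\in\mathcal C$ therefore has $|Q-k|>9$ near $x$. So $b_k=0$ there, and by (10) and the definition of $Q$ this index attains neither minimum. ∎

**5.** The geometry of $X$ enters through two published theorems.

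- (Maurey–Pisier [15].) An infinite-dimensional Banach space contains, for every $N$, a 2-isomorphic copy of $\ell_p^N$, both when $p$ is the supremum of its types and when $p$ is the infimum of its cotypes.
- (Pisier [16].) If $p_X>1$, then $X$ is $K$-convex. Consequently the infimum of the cotypes of $X^*$ is the exponent conjugate to $p_X$.

From now on $p=p_X$. We use a model space $Z$ with unit vectors $e_0,\dots,e_N$ and projections $E_0,\dots,E_N$.

- If $p>1$, then $Z=\ell_p^{N+1}$ with its usual basis, and $E_j$ sets the $j$th coordinate to zero.
- If $p=1$, then $Z$ is the space of functions on $\{\pm1\}^{N+1}$ with the maximum norm, $e_j(\omega)=\omega_j$, and $E_j$ averages over $\omega_j$.

In both cases the $E_j$ are commuting contractions, $E_je_j=0$, and $E_je_i=e_i$ for $i\ne j$. Write $E_H=\prod_{j\in H}E_j$ and $\Pi_I=\prod_{j\notin I}E_j$.

**Lemma 2.** *Let $\tilde p=1$ if $p=1$, and let $1\le\tilde p<p$ otherwise. For all $D$ and $N$ there are a linear map $U:X\to Z$ with $\|U\|\le2$ and vectors $d_0,\dots,d_N\in X$ such that $Ud_j=e_j$ and*

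$$\Big\|\sum_{j\in T}d_j\Big\|\le C(X,\tilde p)\,|T|^{1/\tilde p}\qquad\text{for }|T|\le D. \tag{11}$$

**Proof.** If $p=1$, choose $d_j$ with $\|c\|_1\le\|\sum c_jd_j\|\le2\|c\|_1$. For each $\omega$, extend the functional $d_j\mapsto\omega_j$ to $X$ by the Hahn–Banach theorem. These extensions are the coordinates of $U$.

If $p>1$, the two theorems give arbitrarily long sequences $x_i^*\in X^*$ with $\|c\|_{p'}\le\|\sum c_ix_i^*\|\le2\|c\|_{p'}$. By duality, $x\mapsto(x_i^*(x))_i$ has norm at most $2$ into $\ell_p$, and there are biorthogonal vectors $x_i$ of norm at most $2$.

We now use the differencing argument of Brunel and Sucheston [17]. By Ramsey's theorem, pass to a long subsequence on which, for each sign pattern of length at most $4D$, the norm $\|\pm x_{i_1}\pm x_{i_2}\pm\cdots\|$ varies by at most $1$ over $i_1<i_2<\cdots$.

Let $k\le D$. Since $X$ has type $\tilde p$, some signed sum of $2k$ differences $x_{2l}-x_{2l-1}$ has norm at most $Ck^{1/\tilde p}$. We may assume that at least $k$ signs are positive. Spread the pairs far apart and keep $k$ positive pairs fixed. Let each other pair run through $k$ positions $(i,i+1),\dots,(i+k-1,i+k)$, and average. Each moving pair telescopes to a vector of norm at most $4/k$. Thus one sum of $k$ successive differences, and hence every such sum, has norm at most $Ck^{1/\tilde p}+6$.

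Take $d_j=x_{2j+2}-x_{2j+1}$ and $Ux=(x^*_{2j+2}(x))_j$. ∎

An exact answer can reveal a hidden index through an arbitrarily small term. The next lemma removes such terms.

**Lemma 3.** *Let $I$ be an ordered set of $n$ indices and let $\mu>0$. There are a 2-Lipschitz map $\Gamma:\Pi_IZ\to\Pi_IZ$ with $\|\Gamma y-y\|\le\mu/4$ and a number $\epsilon=\epsilon(n,\mu)>0$ with the following property. If $H\subset I$, $l_j\in n^{-2}\mathbb Z$, and $\|y-E_jy-l_je_j\|\le\epsilon$ for all $j\in H$, then*

$$\Gamma y=\Gamma y^H,\qquad\text{where }\ y^H=E_Hy+\sum_{j\in H}l_je_j .$$

*Under the natural identifications of the spaces $\Pi_IZ$, the map $\Gamma$ is the same for all $I$ and $N$.*

**Proof.** Let $D_jy=y-E_jy-le_j$, where $l\in n^{-2}\mathbb Z$ minimizes the norm. The function $\|D_jy\|$ is 2-Lipschitz, and $l$ is locally constant where $\|D_jy\|<n^{-2}/2$.

Choose $q\ge20n$ with $(1+2/\ln q)^{n(n+1)}\le2$. Put $u_i=u_0q^{2i}$, with $u_0$ so small that $2nqu_n\le\frac14\min\{\mu,n^{-2}\}$. Let $\chi_i(\xi)$ equal $1$ for $\xi\le u_i$, vanish for $\xi\ge qu_i$, and be linear in $\ln\xi$ in between. The map $\Gamma$ consists of rounds $i=0,\dots,n$. In round $i$ we apply, for each $j\in I$ in turn,

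$$y\mapsto y-\chi_i(\|D_jy\|)\,D_jy. \tag{12}$$

With the value of $\chi_i$ frozen, the linear part of (12) is a convex combination of the identity and $E_j$. The variation of $\chi_i$ adds at most $2/\ln q$ to the local Lipschitz constant. So $\Gamma$ is 2-Lipschitz. The total displacement up to the end of round $i$ is at most $2nqu_i$. Because the $E_j$ are commuting contractions, no step increases any of the norms $\|D_{j'}y\|$.

Put $\epsilon=u_0/(4n)$. Then $\|y^H-y\|\le u_0/4$. One of the $n+1$ intervals $(u_i/2,u_{i+1}/2]$, $0\le i\le n$, contains none of the numbers $\|D_jy\|$. For this $i$ let $H'=\{j:\|D_jy\|\le u_i/2\}$, so that $H'\supset H$.

Start from either $y$ or $y^H$. Until the end of round $i$, the indices $j\in H'$ have $\|D_j\|\le u_i$, with the same lattice values $l_j$ for both starting points. The other indices have $\|D_j\|\ge q^2u_i/4-4nqu_i\ge qu_i$, so their steps do nothing. Steps with $j\in H'$ preserve the image under $E_{H'}$, and in round $i$ they all have $\chi_i=1$. After that round, both starting points have become $E_{H'}y+\sum_{j\in H'}l_je_j$. ∎

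**6. Proof of Theorem 3(a).** Let $n$ be a large multiple of $4$, and put $\mu=n^{1/p-2}$ and $\ell=5/n$. Apply Lemma 2 with $D=nK$ and $N=nKN'$, where $N'$ will be chosen last. Let $u=d_0$. Let $t(x)$ be the coefficient of $e_0$ in $Ux$; for $p=1$ this means the Walsh coefficient.

Split $\{1,\dots,N\}$ into $nK$ ranges of size $N'$. Draw one *label* from each range, uniformly and independently, and give $n$ labels to each cell.

*The cell.* Let $I=\{j_1,\dots,j_n\}$ be the labels of a cell, and let $\Delta(\xi)=(1-|\xi|)_+$. Put

$$c_i(t)=\frac1n\sum_{l\equiv i\ (\mathrm{mod}\ n)}\Delta(nt-l),\qquad w(t)=\sum_ic_i(t)d_{j_i},\qquad a=n^{-1/p}\sum_id_{j_i},$$

$$W_i(t)=\int_{(i-1)/n}^tc_i,\qquad W(t)=\sum_iW_i(t)e_{j_i}.$$

Then $\sum c_i=1/n$ and $|W_i(t)-tn^{-2}|\le n^{-2}$. Call $j_i$ *active* at $t$ if $t\in\operatorname{supp}c_i$. At most three labels are active. For the others, $W_i$ is locally constant with a value in $n^{-2}\mathbb Z$.

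For $T\subset I$ with $|T|=n/2$ define

$$\varphi_T(z)=2n^{1/p-1}\sum_{j\in T}z_j\quad(p>1),\qquad \varphi_T(z)=(\Pi_Tz)(\mathbf 1)-(\Pi_Tz)(-\mathbf 1)\quad(p=1).$$

In both cases $\|\varphi_T\|\le2$ and $\varphi_T(e_j)=2n^{1/p-1}\mathbf 1_T(j)$. Also $\varphi_T\Pi_J=0$ if $J\cap T=\emptyset$. It follows that

$$\varphi_T(Ua)=1,\qquad0\le\varphi_T(Uw)\le2\mu,\qquad|\varphi_T(W(t))-\mu t|\le\mu. \tag{13}$$

We use the following version of a trimmed mean:

$$\psi(z)=\max_{T'\subset I,\ |T'|=3n/4}\ \ \min_{T\subset T',\ |T|=n/2}\varphi_T(z).$$

If $J\subset I$ and $|J|\le n/4$, then some $T'$ avoids $J$, and every $T'$ contains a $T$ avoiding $J$. Therefore

$$|\mu t+\psi(\Pi_Jz-W(t))|\le\mu\qquad\text{for all }z,t. \tag{14}$$

With $t=t(x)$ and $y=\Pi_IUx-W(t)$, define

$$s^\circ=\mu t+\psi(y),\qquad s^*=\mu t+\psi(\Gamma y),\qquad s=s^*+\chi(s^*)(s^\circ-s^*).$$

Here $\chi$ vanishes on $[-3\mu,3\mu]$, equals $1$ outside $[-4\mu,4\mu]$, and is linear in between. Since $|s^\circ-s^*|\le\mu/2$, the function $s$ is $C$-Lipschitz.

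*Admissibility.* In the direction $u+w(t)$, the vector $y$ has derivative zero. So $s^\circ$ and $s^*$ both have derivative $\mu$, and $\partial s\ge\mu/2$. If $|s(x)|\ge5\mu$, then $s=s^\circ$ near $x$. In the direction $u+bw+\alpha a$, relations (13) then give $\partial s\ge\mu+\alpha-2(1-b)\mu$. This proves (iii).

Condition (ii) follows from the disjointness of the label sets and from (14).

For (i), use (11), convexity, and $K\le n^{2-1/p}$:

$$\Big\|\sum\alpha_ka_k\Big\|\le C\ell n^{-1/p}(nK)^{1/\tilde p}\le Cn^{-(1-1/p)^2}\,n^{3(1/\tilde p-1/p)} .$$

The other bounds in (i) are immediate from (11). The system is thus admissible with $B=Cn^{3(1/\tilde p-1/p)}$. Neither $B$ nor $\|F(0)\|$ depends on $N'$ or on the labels, so the rescaled query ball does not either.

*The information available.* Fix a deterministic method making fewer than $nK/600$ queries. We describe a simulated run. Initially all cells are *closed* and no label is revealed. At a query $x$ we proceed as follows.

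1. Compute $\hat Q$, taking for $\mathcal C$ the set of closed cells. In each exposed cell, reveal the labels active at $t(x)$.
2. Answer with the germ of the shortened formula of Lemma 1. In each exposed cell, with revealed labels $J$, replace $s$ by $s^J=\mu t+\psi(\Gamma(\Pi_JUx-W(t)))$.
3. *Open* each cell that now has more than $n/4-3$ revealed labels, and reveal all its labels.

In step 2 we always have $|J|\le n/4$. Step 1 reveals at most $69$ labels, and opening a cell requires at least $n/8$ of them. So some cell stays closed throughout.

The simulated answers depend only on revealed labels. Hence, given the history, the other labels remain independent and uniform.

Call a query *bad* if, after step 1, some unrevealed label $j$, in a cell with label set $I$, satisfies $\|(1-E_j)\Pi_Iz\|\ge\epsilon$, where $z=Ux$. For $p>1$ and a given label, this has probability at most $(\|z\|/\epsilon)^p/N'$.

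For $p=1$ the norm in question is at most $\sum_{j\in T\subset I}|\hat z(T)|$, where $\hat z(T)$ are the Walsh coefficients. With the other labels fixed, different values of $j$ involve disjoint families of sets $T$. By the Cauchy–Schwarz inequality and Parseval's identity, the probability is at most $2^n\|z\|^2/(\epsilon^2N')$.

The queries lie in a fixed ball. So for large $N'$, independent of the method, with probability at least $1/2$ no query is bad.

Suppose that no query is bad. In each closed cell apply Lemma 3 with $H=I\setminus J$ and $l_{j_i}=-W_i(t)$. It gives $s^*=s^J$ near the query. By (14), $|s^J|\le3\mu/2$, so $s=s^J$ there. By Lemma 1, the simulated run is the true run, and it does not halve the residual.

For a randomized method, averaging over its random choice gives one set of labels on which it fails with probability at least $1/2$. The number of queries allowed is at least $cn^{3-1/p}/\ln n$, whereas

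$$L/\nu\le Cn^{2-1/p+12(1/\tilde p-1/p)}\ln n .$$

Take $\tilde p$ close enough to $p$, and then the largest $n$ for which the right side is at most $\kappa$. Since $(3-1/p)/(2-1/p)=\lambda(p)$, part (a) follows. ∎

**7. Proof of Theorem 3(b).** Now the cells are built in response to the queries. Fix an integer $H\ge1$, let $n$ be large, and put

$$M=nH,\qquad q=100M,\qquad\mu=q^{-H},\qquad\ell=5\mu .$$

*A covering rule.* In each cell every integer has an *owner*, initially $0$. To *cover* an integer $l$ owned by $0$, choose the least $j\ge0$ for which fewer than $n$ existing centres of level $j$ lie within $48Mq^j$ of $l$. Create a new owner $i\ge1$ with centre $l$ and level $j$. Transfer to it all integers within $q^j$ of $l$ that are still owned by $0$.

Each centre of level $j+1$ has at least $n$ centres of level $j$ within $48Mq^j$. Distinct centres of level $j+1$ are more than $q^{j+1}>96Mq^j$ apart. So the number of centres falls by a factor of at least $n$ from each level to the next. If there are fewer than $n^H$ centres, all levels are less than $H$.

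A real number lies within $24Mq^j$ of at most $n$ centres of level $j$, as one sees by considering the last of them to be created. Over all levels this gives at most $M$ centres.

*The cell.* Suppose there are fewer than $n^H$ centres. Give each owner $i\ge0$ a unit vector $d_i\in X$ and a functional $z_i$ of norm at most $3$. These pairs, over all cells and together with a pair $(u,t)$ of the same kind, are to be biorthogonal. Put

$$c_i(t)=\sum_{l\text{ owned by }i}\Delta(t/\mu-l),\qquad w=\mu\sum_{i\ge0}c_id_i,\qquad a=d_0 .$$

Then $\sum c_i=1$. Let $W_i$ be a primitive of $\mu c_i$ whose values off $\operatorname{supp}c_i$ lie in $\mu^2\mathbb Z$, with $W_i(-\infty)=0$ for $i\ge1$. Let $\pi:\mathbb R\to\mathbb R$ equal $\xi$ on $[\xi-\mu^2/4,\xi+\mu^2/4]$ for each $\xi\in\mu^2\mathbb Z$, and have slope $2$ elsewhere.

Consider $i\ge1$ with centre $l$ and level $j$. Then $W_i(\infty)\le3\mu^2q^j$. Let $\pi_i$ be $\pi$ truncated to the range $[0,W_i(\infty)]$. Let $\omega_i(t)$ equal $1$ for $|t-\mu l|\le2\mu q^j$, vanish for $|t-\mu l|\ge24M\mu q^j$, and be linear in between. Thus $\omega_i=1$ on $\operatorname{supp}c_i$.

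Let $\chi_0$ equal $1$ on $[-\mu,\mu]$, vanish outside $[-2\mu,2\mu]$, and be linear in between. Define $s=\sum_{i\ge0}g_i$, where

$$g_0=z_0+\chi_0(z_0)\big[W_0-z_0-\pi(W_0-z_0)\big],\qquad g_i=\omega_i\big[W_i-\pi_i(W_i-z_i)\big]\quad(i\ge1),$$

and $W_i,\omega_i$ are evaluated at $t(x)$.

*Admissibility.* Locally at most $M$ of the $\omega_i$ are nonzero. The bracket in $g_i$, $i\ge1$, has modulus at most $3\mu^2q^j\le3\mu/q$, and the bracket in $g_0$ has modulus at most $\mu^2$. Hence $|s-z_0|\le\mu$, and (i), (ii) hold with $B=CM$.

Differentiate along $u+bw+\alpha a$. Since $|\omega_i'|\le1/(12M\mu q^j)$, the variation of all the $\omega_i$ contributes at most $\mu/4$ in modulus. For $i\ge1$, the quantity $W_i-z_i$ increases at rate $(1-b)\mu c_i$. So the bracket in $g_i$ has lower derivative at least $(2b-1)\mu c_i$.

If $|s|\ge5\mu$, then locally $g_0=z_0$, with derivative $\alpha+b\mu c_0$. If $(b,\alpha)=(1,0)$, the bracket in $g_0$ has derivative zero, so $\partial g_0\ge\mu c_0-\mu^2$. Summing over $i$ proves (iii).

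*The adversary.* We choose each pair $(d_i,z_i)$ only when it is needed. We require that $d_i$ be annihilated by all earlier functionals, and that $z_i$ vanish on the span $Y$ of all earlier vectors and all queries so far.

This is possible in any infinite-dimensional $X$. Take finitely many norm-one functionals that norm $Y$ within a factor of $2$, and choose $d_i$ in their kernels as well. For $y\in Y$ we get $\|d_i-y\|\ge\max\{\|y\|/2,\ 1-\|y\|\}\ge1/3$. The Hahn–Banach theorem then gives $z_i$.

Start with $(u,t)$ and with all cells closed. At a query $x$, compute $\hat Q$, taking for $\mathcal C$ the closed cells. In each exposed cell, go through the at most three integers $l$ with $|l-t(x)/\mu|\le1$. Cover each one that is still owned by $0$, and choose the new pairs. Answer with the germ of the shortened formula of Lemma 1, using in the exposed cells only the terms with $i\ge1$ created so far.

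After the answer, open each closed cell that has more than $n^H-4$ centres: freeze its owners and choose its pair $(d_0,z_0)$. When the run ends, choose the remaining pairs $(d_0,z_0)$. Every cell then has fewer than $n^H$ centres.

We check that the answers agree with the final operator. If a cell was closed at the query $x$, then $z_0(x)=0$, so $|s|\le5\mu$ near $x$. Suppose it was also exposed, and let $i$ be $0$ or an owner created later. Then $z_i(x)=0$ and $c_i=0$ near $t(x)$, so $W_i$ is locally a constant in $\mu^2\mathbb Z$. Hence $g_i=0$ near $x$. Lemma 1 now gives the agreement.

Each query creates at most $69$ centres. With fewer than $Kn^H/138$ queries some cell stays closed, and the residual is not halved. Here $K\ge cn^H$, while Lemma 1 gives $L/\nu\le C_Hn^{H+5}$. Since $2H/(H+5)\to2$ as $H\to\infty$, part (b) follows. ∎

**8.** A complex Banach space is covered by regarding it as a real space.

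Theorem 3 concerns the Lipschitz class of Theorem 2, in which (3) is imposed on the initial sublevel set of the residual. It makes no claim about subclasses with bounded higher derivatives, or about spaces of fixed finite dimension. It determines exponents only. Factors of size $\kappa^{o(1)}$, and the necessity of the factor $\ln(R/\varepsilon)$ when $\nu$ is constant, are not settled here.
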